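# THE TYPICAL STRUCTURE OF GRAPHS ON WHICH SOS REFUTES EXACT CLIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an even degree $d$ and $\epsilon>0$, and let $2\le k\le n^{1/2-\epsilon}$. We prove that almost every $n$-vertex graph on which degree-$d$ Sum-of-Squares (SoS) refutes the exact clique axioms with size $k+1$ is $k$-colorable. The coefficients of the refutation are unrestricted. Consequently, a refutation exists on $G(n,1/2)$ with probability $2^{-n^2/(2k)+O(n\log n)}$. The bound in [Pan21], which also covers growing degrees, is $n^{-4\log n}$. Our theorem is a Kolaitis–Prömel–Rothschild theorem for *certifiably* clique-free graphs, in a range far beyond the point where the classical theorem becomes false. The exponent $1/2$ is best possible.

The proof uses entropy to find a random graph inside an exponentially rare family of graphs. It then turns spread distributions on cliques into exact pseudo-expectations that survive adversarial edge deletions.

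## 1. Introduction

When SoS does prove that a graph has no large clique, what is the reason? Lower bounds for planted clique say that such proofs rarely exist when the clique size is below $n^{1/2-\epsilon}$. They say little about the exceptional graphs. We ask how many there are and what a typical one looks like.

We use the strong formulation studied by Pang [Pan21].

**Definition 1.1.** *The **Exact Clique** axioms for a graph $G$ and a number $\omega$ are*
$$x_v^2=x_v,\qquad x_ux_v=0\ \ (uv\text{ a non-edge}),\qquad \textstyle\sum_v x_v=\omega. \tag{1.1}$$
*A **pseudo-clique of size $\omega$** is a linear functional $\widetilde E$ on polynomials of degree at most $d$ such that $\widetilde E1=1$, $\widetilde E$ is nonnegative on squares, and $\widetilde E$ vanishes on multiples of the axioms (all within degree $d$). Given $k$, we call $G$ **refutable** if it has no pseudo-clique of size $k+1$.*

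A degree-$d$ SoS refutation of (1.1) with $\omega=k+1$ makes $G$ refutable. Subgraphs of refutable graphs are refutable. There is one obvious source of refutations.

**Observation 1.1.** *If $V_1,\dots,V_k$ is a proper coloring, then $\sum_i(1-\sum_{v\in V_i}x_v)^2=k-\sum_vx_v=-1$ modulo (1.1) with $\omega=k+1$. This is a refutation of degree $2$.*

SoS has many other arguments at its disposal: spectral bounds, case analysis on neighborhoods, and linear algebra with the size axiom. We show that, counted by graphs, all of them together are negligible beside this one.

### 1.1. Previous work

On $G(n,1/2)$, the nearly tight lower bound of [BHK+19] concerns the non-exact formulation, in which the size axiom is replaced by $\widetilde E\sum x_v\ge\omega$. Pang [Pan21] proved a lower bound for Exact Clique with $\omega=n^{1/2-\epsilon}$ and degree $\Omega(\epsilon^2\log n/\log\log n)$, with failure probability $n^{-4\log n}$. One can amplify such a bound over edge-disjoint vertex sets, but each trial needs about $\omega^2$ vertices, so there are only about $n^2/\omega^4$ trials. For the Lovász function, Coja-Oghlan [Coj05] proved exponentially small lower tails; see [PX26] for recent work on its typical value. None of these results describes the exceptional graphs.

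In extremal combinatorics, Erdős, Kleitman and Rothschild [EKR76] estimated the number of $K_{k+1}$-free graphs. Kolaitis, Prömel and Rothschild [KPR87] proved that almost all of them are $k$-colorable when $k$ is fixed. After [MNS14, BBC+17], Balogh and Samotij [BS20] extended this to $k\le\log n/(121\log\log n)$. Refutable graphs are $K_{k+1}$-free, so these results answer our question in that range. They cannot extend past $k=2\log_2n$, where almost every graph is $K_{k+1}$-free.

### 1.2. Results of the paper

**Theorem 1.** *Fix an even $d\ge2$ and $\epsilon>0$. For all large $n$ and all integers $2\le k\le n^{1/2-\epsilon}$, all but an $e^{-n/(200k)}$ fraction of the refutable graphs on $[n]$ are $k$-colorable.*

**Corollary 1.1.** *Under the same assumptions:*

*(1) For $G\sim G(n,1/2)$,*
$$\Pr[\text{degree-}d\text{ SoS refutes (1.1) with }\omega=k+1]=(1+o(1))\Pr[\chi(G)\le k]=2^{-n^2/(2k)+O(n\log n)}.$$

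*(2) Almost every graph whose non-exact degree-$d$ SoS clique bound is less than $k+1$ is $k$-colorable. In particular, this holds for the Lovász bound $\vartheta(\overline G)$.*

*Proof.* Both families contain the $k$-colorable graphs and consist of refutable graphs. The number of $k$-colorable graphs lies between $2^{(1-1/k)n^2/2-k/8}$ and $k^n2^{(1-1/k)n^2/2}$. □

To our knowledge, the statement is new even for $\vartheta$ once $k\ge2\log_2n$. The exponent $1/2$ cannot be raised. Almost every graph has $\vartheta(\overline G)=O(\sqrt n)$ [Juh82], while its chromatic number has order $n/\log n$. Unlike [Pan21], we treat only constant $d$.

## 2. Key technical ideas

### 2.1. From a rare event to a random graph

Suppose that many refutable graphs are far from $k$-colorable, and choose one of them at random. We reveal all pairs at a small random set of vertices. On a still smaller random set $U$, the remaining pairs are then nearly independent. This is the pinning idea of [Mon08, RT12].

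The conditional edge probabilities define a *host graph* $C$. It has essentially the Turán number of edges and is far from $k$-colorable. Yet a random subgraph of $C[U]$ becomes refutable after few deletions.

### 2.2. Cliques in the host

We show that such a host contains many well-spread cliques of size $k+1$. This builds on Füredi's stability argument [Für15] and its counting version in [BBC+17]. We use random pivots as in [ACN08] and the Motzkin–Straus potential [MS65].

The theorem must distinguish $k+1$ from $k$, so we cannot afford to lose even one vertex. After a bounded number of vertices are fixed, we find either vertices to spare or an almost complete multipartite graph.

### 2.3. From spread cliques to exact pseudo-expectations

We pseudo-calibrate, as in [BHK+19], with respect to an arbitrary spread distribution. Approximate positivity is proved by duality, in the spirit of [HKP+17], using a matrix variance decomposition of Kothari and Lin [KL26]. Spare vertices repair the deleted edges. Finally, a coning argument makes the size axiom exact.

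### 2.4. Structure of the paper

Section 3 collects tools and Section 4 constructs pseudo-expectations. Section 5 treats host graphs. Sections 6 and 7 count the refutable graphs that are far from and close to $k$-colorable, respectively.

**Notation.** We identify graphs with their edge sets. $N_G(S)$ is the common neighborhood of $S$. The quantity $\mathrm{dist}(G)$ is the least number of edges inside parts, over all partitions into $k$ possibly empty parts. A *$p$-random* set contains each element independently with probability $p$. Relative entropy is written $\mathrm{KL}$, and $\mathrm{kl}$ for Bernoulli laws. Logarithms are natural unless a base is shown.

Constants may depend on $d,\epsilon$ and on $\gamma$ below, and $\widetilde O,\widetilde\Omega$ hide powers of $\log n$. "W.o.p." means with probability $1-O(n^{-A})$ for every constant $A$.

**Parameter regime.** Throughout, $\epsilon<1/2$, $\gamma$ is fixed with $0<\gamma\le\epsilon/100$, and
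$$m=n/k,\qquad \rho=n^{-\gamma},\qquad \theta=1/(2\log^2n),\qquad H\sim G(n,\theta).$$

## 3. Some preparation

### 3.1. Standard tools

**Fact 1** (Hypercontractivity; [O'D14, Chapter 10]). *A polynomial $f$ of constant degree $j$ in independent $p$-biased bits, $p\le1/2$, satisfies $|f|\le\widetilde O(p^{-j/2})\|f\|_2$ w.o.p.*

**Fact 2** (A special case of the local lemma in [HSS11]). *Suppose each bad event depends on two of a family of independent variables. Suppose also that the bad events involving any one variable have total probability at most $1/16$. Then all bad events can be avoided. Conditioning on this multiplies the probability of an event depending on $j$ variables by at most $2^j$.*

The next lemma is a one-sided form of Marton's coupling [Mar86].

**Lemma 3.1.** *Let $Y$ be a random set whose law has relative entropy at most $L$ from the product measure with marginals $p_e$. Let $Y'$ have a product law with marginals at most $p_e/2$. Then $Y,Y'$ can be coupled so that $\mathbb E|Y'\setminus Y|\le4L$.*

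*Proof.* Generate the coordinates in order, using common uniform variables. If $e\in Y$ has conditional probability $x$, then $e\in Y'\setminus Y$ has conditional probability at most $(p_e/2-x)_+$. For $x\le p_e/2$ we have $\mathrm{kl}(x\|p_e)\ge p_e/8$, so this probability is at most $4\,\mathrm{kl}(x\|p_e)$. Sum using the chain rule. □

### 3.2. PSD matrix functions under thinning

Approximations of the following kind were proved for noise on the uniform cube in [KL26, Exp26]. We need a version for edge deletion. The recursion in the proof is that of [KL26].

**Lemma 3.2.** *Let $H^*\sim G(n,p)$ be obtained from $H$ by deleting edges independently, where $1/n\le p\le\theta/2$. Let $Q(H)$ be a symmetric $r\times r$ matrix with $0\preceq Q\preceq I$ and $r\le n^{O(1)}$. For every fixed $\tau$, there is a matrix polynomial $\Sigma(H^*)$ of degree at most $2\tau$, everywhere PSD and bounded by $n^{O(1)}$, such that*
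$$\mathbb E\,\big\|\mathbb E[Q\mid H^*]-\Sigma\big\|_{\rm tr}\le r\,\widetilde O(p^{\tau/2}).$$

*Proof.* Put $N=\lceil\log^2n\rceil$. Thin in stages, $H=H^0\supseteq\dots\supseteq H^N\supseteq H^*$, where $H^j$ has density $\theta_j=\theta(1-\frac1{2N})^j\ge\theta/2$. Define
$$Q_0=Q,\qquad A_j=\mathbb E[\sqrt{Q_{j-1}}\mid H^j],\qquad Q_j=\mathbb E[Q_{j-1}\mid H^j]-A_j^2.$$
The matrix $Q_j$ is a conditional variance. Hence $0\preceq Q_j\preceq\mathbb E[(\sqrt{Q_{j-1}}-cI)^2\mid H^j]$ for every scalar $c$. Taking $c=2^{-j}$ gives $Q_j\preceq4^{-j}I$ by induction. Thus $\mathbb E[Q\mid H^*]$ equals $\sum_j\mathbb E[A_j^2\mid H^*]$ up to an error of trace at most $r4^{-N}$.

Expand $A_j$ in the orthonormal characters $\chi_F$ of $H^j$. One thinning step multiplies the squared coefficient at $F$ by at most $e^{-|F|/2N}$.

Write $H^j=H^*\cup H'$ with $H'$ independent of $H^*$. A single-edge character splits orthogonally into a mean-zero function of $H'_e$ and a multiple of $H_e^*-p$. The second part has squared norm $p/\theta_j$. Let $A_j'$ be the part of $A_j$ of degree at most $\tau$ in $H^*$. Then
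$$\mathbb E\|A_j-A_j'\|_F^2=\sum_F\|\widehat A_j(F)\|_F^2\Pr[\mathrm{Bin}(|F|,p/\theta_j)>\tau]\le r\max_s e^{-s/2N}(2ps/\theta)^\tau=r\,\widetilde O(p^\tau).$$
Take $\Sigma=\sum_j\mathbb E_{H'}(A_j')^2$ and apply Cauchy–Schwarz. The pointwise bound holds because $A_j'$ has $n^{O(1)}$ bounded coefficients as a polynomial in the characters of $H^*$. □

## 4. Pseudo-expectations

### 4.1. Pseudo-calibration of a spread distribution

Fix $q\le n^{-1/2-\epsilon/2}$. Let $\xi=(\xi_\alpha)$ be a random tuple of at most $n$ vertices, indexed by *slots* $\alpha$. Put $x_{\alpha v}=1[\xi_\alpha=v]$. For a set $T$ of pairs $(\alpha,v)$, let $x_T$ be the corresponding monomial.

**Definition 4.1.** *The tuple $\xi$ is **spread** if there are weights $\pi_{\alpha v}\ge0$ such that $\sum_\alpha\pi_{\alpha v}\le q$ for every $v$, and $\mathbb Ex_T\le\pi_T:=\prod_{(\alpha,v)\in T}\pi_{\alpha v}$ for every $T$.*

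Write $V(\cdot)$ for the set of vertices occurring in an object, and put $g_F=\prod_{e\in F}(H_e/\theta-1)$. Define
$$\widetilde Ef=\sum_{|F|\le2\tau}g_F\;\mathbb E_\xi\big[f(\xi)\,1[V(F)\subseteq V(\xi)]\big]. \tag{4.1}$$
This is integration against a signed measure on the support of $\xi$. It therefore respects every identity valid on that support.

**Lemma 4.1.** *Let $\xi$ be spread, and fix $A$ and an even $D$. For a large enough constant $\tau$, the following hold with probability at least $1-n^{-A}$.*

*(1) $\widetilde E1\ge1/2$, and $|\widetilde Ex_T|\le\widetilde O(\pi_T)$ for $|T|\le D$.*

*(2) $|\widetilde Ex_T|\le n^{-A}$ if $|T|\le D$ and $V(T)$ is not a clique of $H$.*

*(3) The matrix $M=(\widetilde Ex_{T\cup T'})_{|T|,|T'|\le D/2}$ satisfies $M\succeq-n^{-A}I$.*

*Proof.* The coefficient of $g_F$ in $\widetilde Ex_T$ is at most $\pi_Tq^{|V(F)\setminus V(T)|}$. It is also at most $q^{|V(F)|}$. Since $nq^2\le n^{-\epsilon}$, we get $\|\widetilde Ex_T\|_2\le\widetilde O(\pi_T)$ and $\|\widetilde E1-1\|_2\le\widetilde O(n^{-\epsilon})$. Fact 1 gives (1).

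For (2), let $e$ be a pair in $V(T)$. If $H_e=0$, the terms $F$ and $F\cup\{e\}$ cancel. Only terms with $|F|=2\tau$ and $e\notin F$ remain. These have at least $2\sqrt\tau$ vertices, so their sum has $L^2$-norm $\widetilde O(n^{-\epsilon\sqrt\tau})$. Use Chebyshev's inequality and a union bound.

For (3), put $p=n^{-\epsilon/(4\sqrt\tau)}$. Define $M^*$ like $M$, with $(H^*,p)$ in place of $(H,\theta)$. Then $\mathbb E[M^*\mid H]=M$.

Consider the terms of an entry of $M^*$ having $j\ge1$ edges and $v$ vertices. We have $j\le v\sqrt\tau$, so by Fact 1 their sum is $\widetilde O(p^{-j}n^{-\epsilon v/2})=o(1)$ w.o.p. Hence all entries of $M^*$ are at most $2$ in absolute value w.o.p. They are always $n^{O(1)}$.

Let $Q(H)$ project onto the negative eigenspace of $M$, and take $\Sigma$ from Lemma 3.2. Then
$$\mathbb E\langle Q,M\rangle=\mathbb E\langle\mathbb E[Q\mid H^*],M^*\rangle\ge\mathbb E\langle\Sigma,M^*\rangle-n^{O(D)}\widetilde O(n^{-\epsilon\sqrt\tau/8}).$$
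Since $\deg\Sigma\le2\tau$, we may remove the truncation from $M^*$ in the last inner product. With $\mathbf x=(x_T)_{|T|\le D/2}$, that inner product has expectation
$$\mathbb E_{\xi,H^*}\Big[\mathbf x^\top\Sigma\,\mathbf x\prod_{e\subseteq V(\xi)}H_e^*/p\Big]\ge0.$$
Markov's inequality finishes the proof. □

### 4.2. Repairing deleted edges

For a graph $C$ and vertex sets $W_1,\dots,W_b$, let $C[W_1,\dots,W_b]$ have vertices $(i,v)$ with $v\in W_i$. Join $(i,u)$ to $(j,v)$ when $i\ne j$ and $uv\in C$. We call the indices $i$ *positions*.

**Definition 4.2.** *Let $\Gamma$ be multipartite with parts $\Gamma_i$. Consider vectors $y$ indexed by the cliques of size at most $d$, extended by zero to non-cliques. Such a vector is a **design** if*
$$\textstyle\sum_{v\in\Gamma_i}y_{S\cup\{v\}}=y_S\quad\text{whenever }|S|<d\text{ and }S\cap\Gamma_i=\emptyset. \tag{4.2}$$
*It is a **$\lambda$-transversal** if $y_\emptyset=1$, the equations (4.2) hold up to error $\lambda$, and $M(y):=(y_{I\cup J})_{|I|,|J|\le d/2}\succeq-\lambda I$.*

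For small $\lambda$, the $2\times2$ minors give $|y_S|\le2$. A $0$-transversal of $C[W_1,\dots,W_b]$ yields a pseudo-clique of size $b$ in $C$: let $x_v$ be the sum of the variables of all copies of $v$.

**Definition 4.3.** *A **$(K_1,h)$-scheme** for $C[W_1,\dots,W_b]$ is a spread tuple $\xi$, together with a division of the slots and positions into groups, such that:*

- *each group has $K_1$ more slots than positions;*
- *for every outcome and every group-preserving injection $\iota$ of positions into slots, $\{(i,\xi_{\iota(i)})\}_i$ is a clique of $C[W_1,\dots,W_b]$;*
- *for each $v$, the sum of $\pi_{\alpha v}$ over any one group is at most $2q/h$.*

**Lemma 4.2.** *For every $A$ there is $K_1$ with the following property. Given a $(K_1,h)$-scheme, w.o.p. over $H$ the graph*
$$\big((C\cap H)\setminus B\big)[W_1\setminus Z,\dots,W_b\setminus Z]$$
*has an $n^{-A}$-transversal, simultaneously for all vertex sets $Z$ and graphs $B$ such that $B-Z$ has maximum degree at most $\rho/q$ and $q|Z|+q^2|B|\le h\sqrt\rho$.*

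*Proof.* Let $f$ be a large constant and put $K_1=2f$. Apply Lemma 4.1 with $D=d+4f$ and an exponent $A'$ as large as we wish in terms of $f$.

**Conflicts.** A *conflict* is a monomial $x_{\alpha v}$ with $v\in Z$, or a monomial $x_{\alpha u}x_{\beta v}$ with $\alpha\neq\beta$ and $uv\in B-Z$. Introduce a free Boolean variable $c$ for each conflict. A slot is *spoiled* if some conflict variable involving it equals $1$.

In each group, fill the positions in order with the first unspoiled slots, as far as possible. For a set $S$ of at most $d$ pairs $(i,v)$, let $z_S(\xi,c)$ indicate that each such position $i$ receives its vertex $v$.

The function $z_S$ is a sum of at most $n^d$ terms $x_T\psi(c)$ with $|T|=|S|$. Here $\psi$ is Boolean and depends only on conflicts touching the groups of $S$. Its coefficient at a monomial $c_F$ is at most $2^{|F|}$ in absolute value. Let $[z_S]$ be obtained by discarding the terms with $|F|>f$ and then substituting the actual conflict monomials for $c$.

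**Error terms.** Fix at most $d$ groups. Consider all sets $F$ of conflicts touching these groups with $f\le|F|\le2f$. Let $T(F)$ be the set of $x$-variables occurring in $F$, so $|T(F)|\ge\sqrt f$.

Build each connected component of $F$ from one conflict, then add one variable at a time. The choices for the first conflict have total weight $O((q|Z|+q^2|B|)/h)=O(\sqrt\rho)$. The choices for each further variable have total weight $O(q\cdot\rho/q)=O(\rho)$. Therefore $\sum_F\pi_{T(F)}=O(\rho^{\sqrt f/4})$.

By Lemma 4.1(1), a combination of terms $x_Tc_F$ with such $F$, $|T|\le d$, and total absolute coefficient $n^{O(d)}$ for each $F$, has pseudo-expectation at most
$$n^{O(d)}\,\widetilde O(\rho^{\sqrt f/4}) \tag{4.3}$$
in absolute value.

**The constraints.** Put $y_S=\widetilde E[z_S]/\widetilde E1$ on cliques of the target graph. We check three things.

First, $z_Iz_J=z_{I\cup J}$, and the monomials of degree greater than $f$ in $c$ span an ideal. Thus $[z_I][z_J]-[z_{I\cup J}]$ is bounded as in (4.3). Lemma 4.1(3) applies to the products $[z_I][z_J]$.

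Second, an unfilled position requires more than $K_1$ spoiled slots, and so more than $f$ active conflicts. Its indicator therefore has no monomials of degree at most $f$. Hence $\sum_v[z_{S\cup\{(i,v)\}}]=[z_S]$.

Third, $\widetilde E[z_S]$ is small whenever $S$ is not a clique of the target graph:

- If $S$ is not a clique of $C[W_1,\dots,W_b]$, then $z_S=0$.
- If $S$ contains a non-edge of $H$, use Lemma 4.1(2).
- If $S$ meets $Z$ or contains an edge of $B$, each term $x_T\psi$ contains a conflict $c_0$ within $T$. Then $\psi=(1-c_0)\psi'$ with $\psi'$ independent of $c_0$. After truncation and substitution, only the degree-$f$ part of $\psi'$ remains, so (4.3) applies.

All errors in Definition 4.2 are thus at most $n^{O(d)}\widetilde O(\rho^{\sqrt f/4})+n^{O(D)-A'}$. Choose $f$ first and then $A'$. Since $A'$ can be arbitrarily large, the conclusion holds w.o.p. □

### 4.3. Making the constraints exact

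For a vertex set $T$ of a multipartite graph $\Gamma$, define $\Gamma/T$ by deleting the parts that meet $T$ and keeping only common neighbors of $T$ in the other parts.

The next lemma uses cone constructions familiar from [Gro10]. Its last step is related to the use of rich solution spaces in [RW17].

**Lemma 4.3.** *There are $K,A$, depending only on $d$, such that the following holds for large $n$. If $\Gamma$ has at most $n^2$ vertices and $\Gamma/T$ has an $n^{-A}$-transversal for every $|T|\le K$, then $\Gamma$ has a $0$-transversal.*

*Proof.* Put $\lambda=n^{-A}$. In this proof, implied constants and the exponents in $\mathrm{poly}=n^{O(1)}$ depend only on $d$. They do not depend on $A$.

**Step 1: fillings.** Fix a set $J$ of $j\le d$ parts. Consider the augmented simplicial chain complex of cliques within these parts. We construct a linear map $\varphi$ that raises clique size by one and satisfies
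$$\partial\varphi+\varphi\partial=\mathrm{id}\quad\text{on cliques of size less than }j.$$
Each $\varphi(S)$ will have $O(1)$ terms with bounded coefficients.

By induction on $|S|$, it suffices to fill the cycle $c=S-\varphi\partial S$, which has bounded support. Process the parts $i\in J$ in turn. Let $c_0$ consist of the terms of the current cycle that miss $\Gamma_i$. The hypothesis supplies a vertex $a\in\Gamma_i$ adjacent to all vertices of $c_0$. Subtract the boundary of the cone $a*c_0$.

Every face of the resulting cycle meets $\Gamma_i$. It also meets every previously processed part. Indeed, $\partial c_0$ is, up to sign, obtained from $c-c_0$ by deleting the vertex in $\Gamma_i$. At the end every face would have to meet $j$ parts, so the cycle is zero. The sum of the cones is the required filling.

**Step 2: correction.** Write $y_J$ for the restriction of $y$ to cliques meeting exactly the parts in $J$. Equations (4.2) say that $\partial y_J=w_J$, where $w_J$ is the signed sum of the vectors $y_{J\setminus\{i\}}$.

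Correct $y$ in increasing order of $|J|$. Once the smaller sets have been corrected, $w_J$ is a cycle, and we add $\varphi(w_J-\partial y_J)$ to $y_J$. Thus a vector satisfying (4.2) up to error $\lambda'$ is within $\mathrm{poly}\cdot\lambda'$ of a design with the same value at $\emptyset$.

**Step 3: spanning.** Let $|T|\le K$, and let $S'\subseteq T$ be a clique meeting every part that meets $T$. Fixing $S'$ and using the given transversal of $\Gamma/T$ produces an $O(\lambda)$-transversal of $\Gamma$. Let $\mathcal Y$ be this family of polynomially many vectors.

We claim that every unit design $f$ of degree $d/2$ is within $\mathrm{poly}\cdot\lambda$ of a linear combination of the vectors in $\mathcal Y$, restricted to degree $d/2$, with coefficients at most $\mathrm{poly}$.

Eliminate its components in increasing order of $|J|$. The remainder always satisfies (4.2) up to $\mathrm{poly}\cdot\lambda$. When its smaller components are at most $\mathrm{poly}\cdot\lambda$, so is $\partial f_J$. Hence $f_J$ is within $\mathrm{poly}\cdot\lambda$ of $\sum_Sf_Sc_S$, where
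$$c_S=S-\varphi\partial S.$$
Each $c_S$ has a bounded vertex set $T$, and all its proper marginals vanish. Combine the members of $\mathcal Y$ belonging to this $T$ with the coefficients of $c_S$. The result equals $c_S$ on $J$ and vanishes on every set of parts not containing $J$. Subtracting these vectors proves the claim.

**Step 4: positivity.** For each unit design $f$ of degree $d/2$, Step 3 gives $y\in\mathcal Y$ with $|\langle f,y\rangle|\ge1/\mathrm{poly}$, provided $A$ is large. Cauchy–Schwarz for $M(y)+O(\lambda)I$ then gives $f^\top M(y)f\ge1/\mathrm{poly}$.

Average $\mathcal Y$ and correct the average to a design $z$ by Step 2. For large $A$, the matrix $M(z)$ is positive on all nonzero designs of degree $d/2$. Its columns are themselves such designs, so it vanishes on their orthogonal complement. Hence $M(z)\succeq0$. □

From now on, fix $K,A$ from Lemma 4.3 and the corresponding $K_1$ from Lemma 4.2.

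## 5. Counting analysis, I: dense host graphs

In this section, $C$ is a fixed graph on $V\subseteq[n]$ with $|V|\ge n/2$, and $m$ denotes $|V|/k$. Let $U$ be a $\sigma$-random subset of $V$, independent of $H$, where $\rho^{12}\le\sigma\le1$. Put
$$q=\frac1{\rho\sigma m},\qquad X(C)=(1-1/k)|V|^2-2|C|.$$
This $q$ meets the requirement of Section 4. Suppose a partition $V_1,\dots,V_k$ has $t$ inner edges and $\mu$ missing cross pairs. Then
$$X(C)=\textstyle\sum_i(|V_i|-m)^2+2\mu-2t. \tag{5.1}$$

**Lemma 5.1 (Main Lemma).** *Suppose $t=\mathrm{dist}(C)\ge\rho m^2$ and $X(C)\le t/\log^4n$. Then w.o.p. every graph obtained from $(C\cap H)[U]$ by deleting at most $\rho^{10}\sigma^2t$ edges has a pseudo-clique of size $k+1$.*

### 5.1. A potential function

For $R\subseteq V$, let $e(R)$ count the edges of $C[R]$, and define
$$\Psi(R)=\frac{2|R|}m-\frac{|R|^2-2e(R)}{m^2}.$$
Thus $\Psi(V)=k-X(C)/m^2$. With $R$ understood, put $\bar N(v)=R\setminus N_C(v)$ and $\bar d(v)=|\bar N(v)|$. Note that $v\in\bar N(v)$. For $Y\subseteq R$,
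$$\Psi(R\setminus Y)-\Psi(R)=m^{-2}\Big(2\sum_{u\in Y}(\bar d(u)-m)-|Y|^2+2e(Y)\Big). \tag{5.2}$$
In particular,
$$1+\Psi(R\setminus\bar N(v))-\Psi(R)=\Big(1-\frac{\bar d(v)}m\Big)^2+\frac{2e(\bar N(v))}{m^2}+\frac2{m^2}\sum_{u\in\bar N(v)}(\bar d(u)-\bar d(v)). \tag{5.3}$$
By symmetry, the last term sums to zero over $v\in R$.

We use two further facts. Deleting a vertex with $\bar d(v)\ge2m$ raises $\Psi$ by at least $1/m$. Adding a vertex to a smallest part of a $k$-partition creates at most $m$ inner edges.

Let $\kappa(R)$ be the expected clique number of $C$ on a $(\log^2n/m)$-random subset of $R$.

**Lemma 5.2.** *Put $g=\kappa(R)-\Psi(R)+1$.*

*(1) $g\ge0$, and $\mathrm{dist}(C[R])=O(m^2)\big(g+(\kappa(R)-k)_+\big)$.*

*(2) W.o.p. a $(2\log^4n/m)$-random subset of $R$ contains a clique of size at least $\kappa(R)-4$.*

*Proof.* Give the vertices independent rate-one exponential clocks. When a remaining vertex rings, make it a *pivot* and remove its current non-neighborhood as a new class $V_i$. The pivots form a clique.

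At time $s$, let $R_s$ be the remaining set, $r_s$ the number of pivots, and $a(s)=\mathbb Er_s$. Each pivot is uniform in the remaining set, so (5.3) gives
$$a(s)+\mathbb E\Psi(R_s)\ge\Psi(R)+2m^{-2}\,\mathbb E\sum_ie(V_i). \tag{5.4}$$
Also $a'(s)=\mathbb E|R_s|$ and $\Psi(R_s)\le2|R_s|/m$. Hence $a+2a'/m\ge\Psi(R)$. As $\Psi(R)\le2k$, at $s_0=\log^2n/(4m)$ we have $a(s_0)\ge\Psi(R)-1$.

Run two independent copies up to time $2s_0$. All their pivots lie in a random set of density at most $\log^2n/m$. Their counts $r,r'$ therefore satisfy $\mathbb E\max(r,r')\le\kappa(R)$. It follows that $g\ge0$ and
$$\mathbb E|r-\mathbb Er|\le\mathbb E|r-r'|\le2g,\qquad \mathbb E|R_{2s_0}|\le\frac{a(2s_0)-a(s_0)}{s_0}\le gm.$$
By (5.4), $\mathbb E\sum_ie(V_i)=O(gm^2)$.

Keep the $k$ largest classes, or all classes if there are fewer. Each discarded class has at most $m$ vertices. Reinsert the discarded and remaining vertices at cost $m$ each. Taking expectations proves (1).

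For (2), suppose a $(2\log^2n/m)$-random subset has clique number at most $\kappa(R)-4$ with probability at least $1/2$. Condition on this event and apply Lemma 3.1 with $L=\log2$. This gives $\kappa(R)\le\kappa(R)-4+4\log2$, a contradiction. Now take the union of $\lfloor\log^2n\rfloor$ independent samples. □

### 5.2. Frames and reservoirs

Put $\delta=10^{-7}/(K+K_1+1)$.

**Definition 5.1.** *A **frame of order $b$** consists of disjoint sets $W_1,\dots,W_b$, each of size at least $10^{-4}m$, such that every vertex of a set has at most $\delta m$ non-neighbors in all the other sets together.*

*A **reservoir of order $b$ and surplus $h\ge1$** is a set $R$ such that $\kappa(R\cap N_C(T))\ge b+hK_1+4$ for every $T\subseteq R$ with $|T|\le K$.*

Given a set $B$ of deleted edges, write $G'=(C\cap H)\setminus B$. Call a vertex *light* if its degree in $B$ is at most $\rho/q=\rho^2\sigma m$.

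**Lemma 5.3.** *Let $|S|=O(1)$ and $b\le k+1$. Suppose $N_C(S)$ contains a frame of order $b$, in which case put $h=1$, or a reservoir of order $b$ and surplus $h$. W.o.p. the following holds for every $B$ with $|B|\le h\rho^9\sigma^2m^2$ for which $S$ is light: $G'$ has a pseudo-clique of size $b$ on the vertices of the frame or reservoir lying in $U\cap N_{G'}(S)$.*

*Proof.* For a reservoir, put $W_i=R$ for every $i$. Let $Z_0$ be the set of non-light vertices, so $|Z_0|\le2|B|q/\rho$. We verify the hypothesis of Lemma 4.3 for
$$\Gamma=G'\big[(W_i\cap U\cap N_{G'}(S))\setminus Z_0:\ i\le b\big].$$

Fix at most $K$ position–vertex pairs, and let $T$ be their vertex set. Expose $U$ and the edges of $H$ at $S\cup T$. For each unused position put
$$W_i'=W_i\cap N_C(T)\cap U\cap N_H(S\cup T).$$
This is a $\sigma_T$-random subset of $W_i\cap N_C(T)$, where $\sigma_T=\sigma\theta^{|S\cup T|}$. We show that w.o.p. these sets support a $(K_1,h)$-scheme.

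*Frames.* By Chernoff's bound, each $W_i'$ has at least $10^{-4}\sigma_Tm/4$ vertices. Moreover, each vertex has at most $2\delta\sigma_Tm$ non-neighbors in the other sets.

Make each position a group with $K_1+1$ slots, filled uniformly and independently from $W_i'$. A bad event assigns a specified non-adjacent pair to two slots in different groups. Fact 2 applies, by the choice of $\delta$. Conditioning on no bad event gives a scheme with weights $2/|W_i'|$.

*Reservoirs.* Here all $W_i'$ are equal. By Lemma 5.2(2) and Markov's inequality, w.o.p. a $(q/10)$-random subset of this set contains a clique of size $b+hK_1$ with probability at least $1/2$.

Condition on success. List $N=b'+hK_1$ vertices of the clique in random order, where $b'$ is the number of unused positions. Any $j$ prescribed slot values have probability at most $2(q/10)^j(e/N)^j\le(q/N)^j$. Dividing the positions evenly among $h$ groups gives a scheme.

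In both cases the edges of $H$ within the sets $W_i'$ are still unexposed, so Lemma 4.2 applies. If $T$ is light, let $Z$ consist of $Z_0$ and all $B$-neighbors of vertices of $S\cup T$. Then
$$q|Z|+q^2|B|=O(h\rho^6+\rho)\le h\sqrt\rho.$$
We obtain the required transversal. A union bound over the $n^{O(1)}$ choices of pairs, followed by Lemma 4.3, proves the lemma. □

Call a family **rich** if it consists either of at least $\rho m/10$ vertices, or of at least $\rho m^2/10$ edges of $C$ forming a graph of maximum degree at most $2m$.

**Lemma 5.4.** *Let $|S|=O(1)$, and fix a rich family in $N_C(S)$. W.o.p., for every $B$ with $|B|\le\rho^9\sigma^2m^2$ for which $S$ is light, some member of the family is a clique of light vertices in $G'[U\cap N_{G'}(S)]$.*

*Proof.* For a vertex family, $\widetilde\Omega(\rho\sigma m)$ members lie in $U\cap N_H(S)$ w.o.p.

For an edge family, split it into at most $4m$ matchings. Those with at least $\rho m/80$ edges contain half of the family. Apply Chernoff's bound to each of them. W.o.p. $\widetilde\Omega(\rho\sigma^2m^2)$ edges survive in $H[U\cap N_H(S)]$, and their maximum degree is $O(\sigma m)$.

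Only $O(\rho^2\sigma m)$ vertices are non-light or are $B$-neighbors of a vertex of $S$. Removing these vertices and the edges of $B$ leaves a member of the family. □

### 5.3. When the potential cannot be raised

A *state* is a pair $(S,R)$, where $S$ is a clique of $C$ and $R\subseteq N_C(S)$. Its potential is $|S|+\Psi(R)$. An **$\eta$-move** is either of the following:

- a subset of $R$ whose $\Psi$-value is at least $\Psi(R)+\eta$;
- a rich family in $R$, every member $S'$ of which satisfies $|S'|+\Psi(R\cap N_C(S'))\ge\Psi(R)+\eta$.

In the first case we pass to the subset. In the second we choose a member $S'$ and pass to $(S\cup S',R\cap N_C(S'))$.

**Lemma 5.5.** *For each fixed $0<\delta'\le\delta$ there is $\eta>0$ such that the following holds. If $R$ has no $\eta$-move, it contains a frame $W_1,\dots,W_r$ with*
$$\big|R\setminus\textstyle\bigcup_i W_i\big|\le\delta'm,\qquad\sum_ie(W_i)\le\delta'm^2.$$
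*In particular, $\Psi(R)\le r+4\delta'$.*

*Proof.* Put $\zeta=\sqrt\eta$. Implied constants in this proof are absolute.

Fewer than $2\zeta m$ vertices have $\bar d(v)>(1+2\zeta)m$. Otherwise, by (5.2), deleting $\lfloor2\zeta m\rfloor$ of them is a move.

At most $\rho m$ vertices have $\bar d(v)<(1-2\zeta)m$. Otherwise, by (5.3), each of the $\lceil\rho m\rceil$ vertices with smallest $\bar d$ gains at least $4\zeta^2-O(\rho)$, and they form a move.

For any other vertex, the last term of (5.3) is at least $-O(\zeta)$. Since there is no move, all but $\rho m$ of these vertices have $e(\bar N(v))=O(\zeta m^2)$. Let $R'$ be the set of vertices satisfying both this bound and $|\bar d(v)-m|\le2\zeta m$. Then $|R\setminus R'|=O(\zeta m)$.

For $u,v\in R'$, write $xm=|\bar N(u)\cap\bar N(v)\cap R'|$. Every $z$ in this intersection satisfies
$$\bar d(z)\ge|\bar N(u)\cup\bar N(v)|-|\bar N(u)\cap N_C(z)|-|\bar N(v)\cap N_C(z)|.$$
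Summing over $z$ gives $x(1-x)\le O(\zeta)$. So $x$ is within $O(\zeta)$ of $0$ or of $1$. For small $\zeta$, the second alternative defines an equivalence relation on $R'$. Let the $W_i$ be its classes.

Fix $v\in W_i$. A vertex of $(\bar N(v)\cap R')\setminus W_i$ has at least $m/2$ neighbors in $\bar N(v)$. There are consequently only $O(\zeta m)$ such vertices, and $|W_i|\ge(1-O(\zeta))m$. The classes therefore form a frame. Counting non-adjacent pairs between $W_i$ and $\bar N(v)\cap R'$ also gives $|W_i|\le2m$.

If $uv$ is an edge inside a class, then $Y=\bar N(u)\cup\bar N(v)$ has size $(1\pm O(\zeta))m$. By (5.2), choosing $\{u,v\}$ gains at least $1-O(\zeta)$. These edges cannot form a rich family, so there are fewer than $\rho m^2/10$ of them.

Taking $\zeta$ small proves the displayed bounds. The bound on $\Psi$ follows by applying $2x-x^2\le1$ to each $x=|W_i|/m$. □

### 5.4. Proof of the Main Lemma

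Put $\delta_0=10^{-3}\delta$, and let $B$ be the set of deleted edges. We distinguish three ranges of $t$.

**Case 1: $t\ge m^2\log^3n$.** Repeatedly delete vertices with $\bar d(v)\ge2m$. Let $R$ be the remaining set and $j$ the number deleted. Then
$$j/m\le\Psi(R)-\Psi(V),\qquad t\le jm+\mathrm{dist}(C[R]).$$
Lemma 5.2(1) now gives
$$t\le O(m^2)\big((\kappa(R)-k)_++1\big)+O(X(C)_+).$$
Hence $\kappa(R)\ge k+\Omega(t/m^2)$.

Passing to the common neighborhood of $K$ vertices removes at most $2Km$ vertices, and so lowers $\kappa$ by at most $2K\log^2n$. Thus $R$ is a reservoir of order $k+1$ and surplus $h=\Omega(t/m^2)$. Apply Lemma 5.3 with $S=\emptyset$.

In the other two cases, $|B|\le\rho^9\sigma^2m^2$. We will choose a bounded clique $S$ of light vertices in $G'[U]$ by Lemma 5.4, and find a frame or reservoir of order $k+1-|S|$ in $N_C(S)$. Lemma 5.3 then gives a pseudo-clique, to which we add $S$ by setting its variables to $1$. If $|S|\ge k+1$, there is nothing left to prove.

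The possible choices form a tree with $n^{O(1)}$ nodes, fixed before $U$ and $H$ are sampled. A union bound therefore makes both lemmas available at every node.

**Case 2: $\delta_0m^2\le t<m^2\log^3n$.** Here $\Psi(V)\ge k-o(1)$. Let $\eta_1$ be given by Lemma 5.5 for $\delta_1=\delta_0/3$, and let $\eta_2$ be given by it for $\delta_2=\min(\delta,\eta_1/10)$.

If $V$ has no $\eta_1$-move, it contains a frame of some order $r$. If $r\le k$, then $t\le2\delta_1m^2$, a contradiction. So $r\ge k+1$ and we are done.

Otherwise, make one $\eta_1$-move. Then make $\eta_2$-moves until none is available or the potential reaches $k+4K+K_1+6$. This takes a bounded number of steps.

If no move is available, Lemma 5.5 gives a frame of order $r$ with
$$|S|+r\ge k-o(1)+\eta_1-4\delta_2>k.$$
Since the left side is an integer, this suffices.

If the potential reaches the stated value, repeatedly delete vertices with $\bar d(v)\ge2m$. This does not lower $\Psi$. Passing to the common neighborhood of $K$ remaining vertices then lowers $\Psi$ by at most $4K$. Since $\kappa\ge\Psi-1$, we have a reservoir of order $k+1-|S|$ and surplus $1$.

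**Case 3: $\rho m^2\le t<\delta_0m^2$.** Take an optimal partition $V_1,\dots,V_k$. By (5.1), its parts have size $(1\pm0.01)m$, and $\mu\le1.1t$. Let $\mu(v)$ count the missing cross pairs at $v$. Deleting the at most $m/100$ vertices with $\mu(v)>\delta m$ leaves a frame of order $k$.

There are two kinds of useful choices for $S$.

- A vertex with inner degree at least $m/10$ has, by optimality, at least $m/10$ neighbors in every part. Its neighborhood contains a frame of order $k$.
- An inner edge $uv$ with $\mu(u),\mu(v)\le m/3$ has a frame of order $k-1$ in its common neighborhood.

Consider an inner edge that is not of the second kind and has no endpoint of the first kind. It has an endpoint with $\mu(v)>m/3$ and inner degree less than $m/10$. There are at most $0.3\sum_v\mu(v)\le0.7t$ such edges.

So there are either at least $0.1t$ edges of the second kind, or at least $0.2t/(1.01m)$ vertices of the first kind. In either case they form a rich family. □

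## 6. Counting analysis, II: graphs far from colorable

From now on, $m=n/k$ again and $\gamma=\epsilon/100$. Put
$$\bar e=(1-1/k)n^2/2,\qquad t_0=\rho^{0.9}m^2.$$
Since $m^2\ge n^{1+2\epsilon}$, both $n\log n$ and $n/\rho$ are at most $\rho m^2$. For a partition $\Pi$, let $e(\Pi)$ be its number of cross pairs. If $\Pi$ has $k$ parts, then $e(\Pi)\le\bar e$.

**Proposition 6.1.** *At most $2^{\bar e-n}$ refutable graphs on $[n]$ have $\mathrm{dist}(G)\ge t_0$.*

*Proof.* Suppose otherwise. By pigeonholing, there is a family $\mathcal G$ of refutable graphs with a common optimal partition $\Pi$ and a common distance $t\ge t_0$, such that $\log_2|\mathcal G|\ge\bar e-O(n\log n)$. Choose $G$ uniformly from $\mathcal G$.

Let $\nu$ be the product measure with marginals $1/2$ on the cross pairs of $\Pi$ and $n^{-2}$ on its inner pairs. Then
$$L:=\mathrm{KL}(G\|\nu)\le e(\Pi)\log2+2t\log n+1-\log|\mathcal G|=O(t\log n).$$

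**Step 1: pinning.** Give the vertices independent uniform labels in $[0,1]$. Let $W_s$ consist of the vertices with label less than $s$. Let $p_e^s$ be the conditional probability of $e\in G$, given the labels and the status of all pairs meeting $W_s\setminus e$. Define
$$\Phi(s)=\sum_e\mathbb E\,\mathrm{kl}(p_e^s\|\nu_e).$$
By convexity, $\Phi$ is nondecreasing. The variable $p_e^s$ does not depend on the labels of the endpoints of $e$.

Order the pairs by their smaller label. A pair disjoint from $W_s$ comes after all pairs meeting $W_s$. The chain rule therefore gives $L\ge(1-s)^2\Phi(s)$.

Put $\sigma=\rho^{12}$. By pigeonholing, some $s\le\rho-\sigma$ satisfies $\Phi(s+\sigma)-\Phi(s)=O(\sigma L/\rho)$. Set
$$W=W_s,\qquad V=[n]\setminus W,\qquad U=W_{s+\sigma}\setminus W.$$
Let $\mathcal Z$ consist of $W$ and the status of all pairs meeting $W$. For $e\subseteq V$, put $p_e=p_e^s=\Pr[e\in G\mid\mathcal Z]$. Given $\mathcal Z$, the set $U$ is a $\frac\sigma{1-s}$-random subset of $V$, independent of $G$.

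Expose the pairs of $U$ in order. The information available before exposing $e$ lies between the information defining $p_e^s$ and that defining $p_e^{s+\sigma}$. Since $\Pr[e\subseteq U]=\sigma^2$, the chain rule gives
$$\mathbb E\,\mathrm{KL}\Big(G[U]\text{ given }\mathcal Z,U\ \Big\|\ \bigotimes_{e\subseteq U}\mathrm{Ber}(p_e)\Big)\le\sigma^2\big(\Phi(s+\sigma)-\Phi(s)\big)=O(\sigma^3L/\rho). \tag{6.1}$$

**Step 2: the host.** Given $\mathcal Z$, use fresh randomness to form a graph $C$ on $V$. Include each pair independently with probability $c_e=\min(1,p_e\log^2n)$.

Let $\mathrm{ent}$ be binary entropy in bits. Then $c_e\ge\mathrm{ent}(p_e)-n^{-2}$. Moreover,
$$\sum_e\mathbb E\,\mathrm{ent}(p_e^s)=\log_2|\mathcal G|+\frac{L-\Phi(s)}{\log2}\ge\bar e-O(n\log n+\rho L).$$
Each pair lies in $V$ with probability $(1-s)^2$, independently of $p_e^s$. Also $\mathbb E|V|^2\le(1-s)^2n^2+n$. Consequently,
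$$\mathbb EX(C)\le O(n\log n+\rho L). \tag{6.2}$$

Take $H$ independently of everything else. Let $D$ be the least number of edge deletions that make $(C\cap H)[U]$ refutable. Given $\mathcal Z,U$, this graph has independent edges of probabilities $\theta c_e\le p_e/2$. Since $G[U]$ is refutable, Lemma 3.1 and (6.1) give $\mathbb ED=O(\sigma^3L/\rho)$.

Put $\Theta=\rho m^2+\rho^{-10}\sigma^{-2}D$. Then $\mathbb E\Theta\le\rho m^2+O(\rho L)$. W.o.p. $|V|\ge n/2$, and the Main Lemma applies conditionally on $C$. It shows that w.o.p.
$$\mathrm{dist}(C)\le\Theta\quad\text{or}\quad\mathrm{dist}(C)<X(C)\log^4n.$$
By (5.1), we always have $X(C)\ge-2\,\mathrm{dist}(C)$. Either alternative thus implies $\mathrm{dist}(C)\le(X(C)+3\Theta)\log^4n$. Taking expectations and using (6.2),
$$\mathbb E\,\mathrm{dist}(C)=\widetilde O(\rho m^2+\rho t)=o(t).$$

**Step 3: a better partition of $G$.** Let $\Pi'$ be an optimal partition of $C$, and let $t'$ count the edges of $G[V]$ inside its parts.

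Apply Chernoff's bound and a union bound over the at most $k^n$ partitions of $V$. W.o.p. the sum of $c_e$ over the inner pairs of $\Pi'$ is at most $2\,\mathrm{dist}(C)+O(n\log n)$. The graphs $C$ and $G$ are independent given $\mathcal Z$, and $p_e\le c_e$. Hence $\mathbb Et'=o(t)$.

Let $P$ count the pairs that cross $\Pi$ but lie inside a part of $\Pi'$. Each such pair has $p_e\ge1/4$ or $\mathrm{kl}(p_e\|1/2)\ge1/10$. Therefore
$$\mathbb EP\le4\,\mathbb Et'+10\,\Phi(s)=O(t\log n).$$

We now extend $\Pi'$ to $W$. Call a part $V_i$ of $\Pi$ *good* if $|V_i\cap W|\le4\rho|V_i|$. If $w\in V_i\cap W$ and $V_i$ is good, give $w$ the $\Pi'$-class of an independently chosen uniform vertex of $V_i\setminus W$.

Each vertex of $V$ is chosen at most $5\rho$ times in expectation. So this creates an expected $O(\rho\,\mathbb EP)$ inner pairs that cross $\Pi$. The expected number of $\Pi$-inner edges meeting $W$ is at most $2\rho t$.

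The parts that are not good contain an expected $\sum_i|V_i|e^{-\rho|V_i|}\le k/\rho$ vertices at most. Insert their unassigned vertices last, at cost $m$ each.

The resulting $k$-partition of $G$ has an expected number of inner edges at most
$$o(t)+O(\rho t\log n)+n/\rho=o(t).$$
But every $k$-partition of $G$ has at least $t$ inner edges, a contradiction. □

## 7. Counting analysis, III: graphs close to colorable

### 7.1. The multipartite case

**Lemma 7.1.** *Let $b\le k$, and let $W_1,\dots,W_b\subseteq[n]$ be disjoint sets of size at least $10^{-4}m$. A uniformly random $b$-partite graph on these sets fails to have a pseudo-clique of size $b$ with probability at most $\exp(-\sqrt\rho\,m^2)$.*

*Proof.* Suppose the failure probability is larger, and condition on failure. Let $C$ be the complete multipartite graph on these sets. By Lemma 3.1, with probability at least $1/2$, at most $8\sqrt\rho\,m^2$ deletions from $C\cap H$ destroy all pseudo-cliques of size $b$.

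Now apply Lemma 5.3 with $S=\emptyset$, $\sigma=1$, and $\gamma/20$ in place of $\gamma$. W.o.p. a pseudo-clique survives any $\rho^{9/20}m^2$ deletions. This is a contradiction. □

### 7.2. Last step

The remaining count follows the pattern of [KPR87, PS92, BBC+17], with Lemma 7.1 supplying pseudo-cliques in place of cliques. Let $\mathcal K$ be the family of $k$-colorable graphs on $[n]$. Call an unordered $k$-partition *balanced* if all parts have size $(1\pm0.01)m$.

**Lemma 7.2.** $\ \sum_{\Pi\text{ balanced}}2^{e(\Pi)}\le2|\mathcal K|.$

*Proof.* It suffices to show that a uniformly random graph on the cross pairs of a balanced $\Pi$ is uniquely $k$-colorable with probability $1-o(1)$.

Put $a=\lceil3\log_2n\rceil$. With probability $1-o(1)$, every vertex has at most $0.51m$ non-neighbors in each other part, and any two $a$-sets meeting no common part are joined by an edge.

An independent set of size at least $3a$ then has all but fewer than $a$ of its vertices in one part. So an independent set meeting two parts has at most $0.51m+3a$ vertices.

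Give each vertex of $V_i$ weight $1/|V_i|$. The total weight is $k$. Every independent set has weight at most $1$, with equality only for a whole part. Thus $\Pi$ is the only $k$-coloring. □

*Proof of Theorem 1.* Since $|\mathcal K|\ge2^{\bar e-k/8}$, Proposition 6.1 handles the graphs with $\mathrm{dist}(G)\ge t_0$. We count the refutable graphs with $1\le\mathrm{dist}(G)<t_0$ by choosing an optimal partition $\Pi$, its inner graph $T$, and its cross edges. Given $\Pi$, there are at most $n^{2t_0}$ choices of $T$.

An unbalanced partition has $e(\Pi)\le\bar e-m^2/20000$. All such partitions together contribute at most $2^{\bar e-n}$ graphs.

Fix a balanced $\Pi$ and choose its cross edges uniformly. Let $\mathcal E$ be the following event: for $b\in\{k-1,k\}$, every choice of subsets of size at least $10^{-4}m$ in $b$ distinct parts supports a pseudo-clique of size $b$ using cross edges. By Lemma 7.1,
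$$n^{2t_0}\Pr[\neg\mathcal E]\le n^{2t_0}(k+1)2^n\exp(-\sqrt\rho\,m^2)\le e^{-m}.$$

Suppose $\mathcal E$ holds, $G$ is refutable, and $\Pi$ is optimal for $G$. We draw two conclusions.

(1) The graph $T$ has maximum degree less than $10^{-4}m$. Otherwise, by optimality, some vertex has that many neighbors in every part. Adding it to a pseudo-clique of size $k$ in its neighborhood contradicts refutability.

(2) Every edge of $T$ has fewer than $10^{-4}m$ common neighbors in some other part. Otherwise its endpoints extend a pseudo-clique of size $k-1$.

Let $\ell\ge1$ be the matching number of $T$. Then $T$ has a vertex cover of size $2\ell$. By (1), the number of choices of $T$ is at most
$$\Big(n\sum_{j\le10^{-4}m}\binom{\lfloor1.01m\rfloor}j\Big)^{2\ell}\le e^{\ell m/400}.$$

Fix such a $T$ and a maximum matching. Keep a quarter of its edges in each part, rounding up. This keeps at least $\ell/4$ edges and leaves at least $m/2$ vertices of each part uncovered.

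By (2), each kept edge has fewer than $10^{-4}m$ uncovered common neighbors in some other part. For one edge, Chernoff's bound gives probability at most $ke^{-m/17}\le e^{-m/20}$. For different kept edges these events depend on disjoint sets of cross pairs. They therefore all occur with probability at most $e^{-\ell m/80}$.

Thus a balanced $\Pi$ contributes at most
$$2^{e(\Pi)}\Big(e^{-m}+\sum_{\ell\ge1}e^{\ell m/400-\ell m/80}\Big)=O(e^{-m/100})\,2^{e(\Pi)}$$
graphs. Summing with Lemma 7.2, and adding the two earlier contributions, gives at most $e^{-m/200}|\mathcal K|$ refutable graphs outside $\mathcal K$. By Observation 1.1, every graph in $\mathcal K$ is refutable. □

## 8. Conclusion

For constant degree and $k\le n^{1/2-\epsilon}$, a $k$-coloring accounts for almost every graph on which SoS refutes Exact Clique with size $k+1$. We leave two questions.

1. Does Theorem 1 hold for the growing degrees of [Pan21]? Our filling argument and our bound on the number of moves both use that $d$ is fixed.
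2. As $k$ approaches $\sqrt n$, where does coloring stop being the typical explanation, and what structure replaces it?
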